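# The exact convergence rate of FR-PPO

Claude

*Autonomous unpublished manuscript*

## Abstract

Fisher–Rao PPO (FR-PPO), introduced by Lascu, Šiška and Szpruch, is known to come within $O(1/n)$ of any policy with a square-integrable density. With continuous actions, optimal policies typically have no such density. We determine how fast the same algorithm approaches the optimal value. For every discounted Markov decision process on Polish spaces, the cumulative error is bounded above and below by one explicit functional of the optimal advantage. Consequently, for $\alpha>0$, the error is $O(n^{-1/(1+\alpha)})$ if and only if the $t$-optimal actions have measure at least of order $t^\alpha$. Under local regularity we find the leading constant and the limiting shape of the policy. For smooth problems with $d$-dimensional actions, the error is asymptotic to an explicit multiple of $n^{-2/(d+2)}$. When a square-integrable optimal density exists, the policies converge in norm and the rate is $o(1/n)$, which cannot be improved. Finally, if advantages are accurate only in mean square and up to a baseline, the last iterate attains the minimax error after logarithmically many steps.

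## 1 Introduction

Proximal policy methods improve a policy by maximizing its advantage minus a penalty on the size of the change. In FR-PPO [1], the penalty is the squared Fisher–Rao distance between squared densities. This is a multiple of the squared $L^2$ distance, so each update is a projection onto the set of probability densities.

The main convergence theorem for this scheme [1, Theorem 3.6] holds on general state and action spaces. It gives an $O(1/n)$ bound against a comparator with an $L^2$ density. For geometrically increasing steps it gives a linear rate, provided that an optimal policy has such a density and a distribution mismatch coefficient is finite.

The density requirement excludes the typical continuous control problem. If the best action is unique and the reference measure has no atoms, the optimal policy is at infinite distance from every iterate. The theorem also provides no lower bound, and it does not say whether the policies converge. This paper addresses these three points without changing the algorithm.

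### 1.1 Our contribution

The usual three-point inequality bounds the loss of a projected step from above. Our main tool is a pair of inequalities that bound it from below when the constraint set consists of probability densities (Lemma A.1). We obtain the following results.

- **A two-sided bound for every MDP** (Theorem 3.1). With a constant step, one explicit functional determines the cumulative error up to a factor $(1-\gamma)^{-1}$ and an additive constant. The lower bound holds at every state, for every initial policy and every step size sequence.
- **A necessary and sufficient condition for each rate** $n^{-\beta}$, $0<\beta<1$ (Corollary 3.2). Under the same condition, the geometric steps of [1] converge linearly without an optimal density or a mismatch coefficient.
- **Norm convergence of the policies** when a square-integrable optimal density exists, together with the unimprovable value rate $o(1/n)$ (Theorem 3.3).
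- **Exact asymptotics** of the last iterate, including the constant and the shape of the policy (Theorem 3.5).
- **Stability under mean-square advantage errors**, with no concentrability condition on actions and with a matching lower bound (Theorem 3.7 and Corollary 3.8).

### 1.2 Related work

In finite MDPs, FR-PPO is the Euclidean case of policy mirror descent [2, 3]. Xiao [2] proves the sublinear and linear bounds that [1] extends to Polish spaces. Johnson, Pike-Burke and Rebeschini [4] obtain the rate $\gamma^n$ without a mismatch coefficient, and we use their device of working state by state. Their steps must dominate a multiple of the divergence to a greedy policy, which is typically infinite here. In finite MDPs the method terminates after finitely many steps [5, 6]. Li and Wei [6] also show that summable value errors imply policy convergence. Their proof extracts cluster points, and bounded sequences in $L^2$ need not have any in norm.

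The closest work in infinite dimensions is by Chizat [7], who studies convex optimization over measures on a $d$-dimensional manifold. He obtains rates $n^{-q/(d+q)}$ for additive updates and proves their worst-case tightness. His upper bounds let the comparator depend on $n$, following [8]. We use the same idea, and our constant-step *upper* bound is a routine combination of it with [1]. Volume arguments against deterministic comparators also appear in policy optimization in [9]. To our knowledge, the lower bound on every instance, the converse theorem, the exact asymptotics and the norm convergence on general spaces are new.

Lower bounds valid for every loss sequence are known for follow-the-regularized-leader [10]. They do not apply directly here, since projected iterates are not a function of the summed losses.

For inexact advantages, [1, Theorem 3.10] controls the best iterate up to error terms integrated against the iterates themselves. Alfano, Yuan and Rebeschini [11] bound such terms by mean-square errors, assuming concentrability of the iterates' state-action distributions. We avoid the action part of that assumption by stopping early, as in iterative regularization [12].

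## 2 Preliminaries

### 2.1 Densities and Markov decision processes

Let $S$ and $A$ be Polish spaces, $P$ a transition kernel, $r$ a bounded Borel reward and $\gamma\in(0,1)$. Put $H=(1-\gamma)^{-1}$. Fix a probability measure $\lambda$ on $A$, and write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L^2(\lambda)$. Statements about actions hold $\lambda$-almost everywhere. Let $\operatorname{Proj}$ be the $L^2$ projection onto

$$C=\Big\{v\in L^2(\lambda): v\ge0,\ \int v\,d\lambda=1\Big\}.$$

An *admissible policy* is a Borel map $v:S\to C$. Its state kernel, value, action value, advantage and normalized discounted occupancy measure are $P_v$, $V_v$, $Q_v$, $A_v$ and $d^v_\rho$. We often omit the state, and we write $f(\rho)=\int f\,d\rho$. The Bellman equations give the performance difference identity

$$V_v-V_u=(I-\gamma P_v)^{-1}\langle A_u,v\rangle.\tag{1}$$

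Let $V^*$ be the bounded Borel fixed point of the contraction $V\mapsto\operatorname{ess\,sup}_a(r+\gamma PV)$, and set

$$Q^*=r+\gamma PV^*,\qquad \Delta=V^*-Q^*,\qquad F_s(t)=\lambda\{a:\Delta(s,a)\le t\}.$$

Then $\Delta\ge0$, and $F_s(t)>0$ for $t>0$. Every admissible $v$ satisfies

$$V^*-V_v=(I-\gamma P_v)^{-1}\langle\Delta,v\rangle\ \ge\ \langle\Delta,v\rangle\ \ge\ 0.\tag{2}$$

The policy $v^t=\mathbf 1_{\{\Delta\le t\}}/F_s(t)$ is within $Ht$ of $V^*$, so $V^*$ is the supremum of the admissible values. It is also the optimal value over *all* policies if $\lambda$ has full support and $Q^*$ is continuous in $a$, or if some optimal policy is admissible.

Let $\mathcal M$ be a nonempty set of probability measures on $S$ that is closed under every map $\mu\mapsto\mu P_v$. Define $\|f\|_{\mathcal M}=\sup_{\mu\in\mathcal M}\int|f|\,d\mu$. Then $\|P_vf\|_{\mathcal M}\le\|f\|_{\mathcal M}$. Taking all probability measures gives $\|\cdot\|_\infty$.

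### 2.2 FR-PPO

By [1, Lemma C.1], FR-PPO with penalty parameters $\tau_k>0$ is the statewise update

$$u_{k+1}=\operatorname{Proj}(u_k+\eta_kA_{u_k}),\qquad \eta_k=H\tau_k,\tag{3}$$

started from an admissible $u_0$. Since $\operatorname{Proj}$ is continuous, all iterates are admissible. Write

$$e_k=V^*-V_{u_k},\qquad T_n=\sum_{k<n}\eta_k,\qquad R_n=\sum_{k<n}\eta_ke_k.$$

For constant $\tau$ and admissible $v$, [1, Theorem 3.6] states that

$$(V_v-V_{u_n})(\rho)\le\frac Hn\int\Big(\frac{\|v-u_0\|_2^2}{2\tau}+e_0\Big)\,\mathrm d d^v_\rho.\tag{4}$$

If an optimal $u^*$ is admissible, $\tau_{k+1}\ge\tau_k/\gamma$ and $\xi=H\|\mathrm d d_\rho^{u^*}/\mathrm d\rho\|_\infty<\infty$, it also gives the rate $(1-1/\xi)^n$.

## 3 Main results

### 3.1 A two-sided convergence bound

Define

$$K_T(s)=\min_{v\in C}\Big\{T\langle\Delta(s,\cdot),v\rangle+\tfrac12\|v-u_0(s)\|_2^2\Big\}.$$

This quantity depends on the MDP only through $\Delta$. It is nondecreasing in $T$, and its minimizer is the admissible policy $\operatorname{Proj}(u_0-T\Delta)$.

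**Theorem 3.1 (Two-sided bound for FR-PPO).** *For any positive step sizes, $e_n$ is nonincreasing. For every $s\in S$ and $0\le m\le n$,*

$$R_n(s)\ge K_{T_n}(s),\tag{5}$$

$$R_n(s)-R_m(s)\ge\tfrac12\|u_n(s)-u_m(s)\|_2^2.\tag{6}$$

*For a constant step $\eta$,*

$$\|K_{n\eta}\|_{\mathcal M}\ \le\ \|R_n\|_{\mathcal M}\ \le\ H\big(\|K_{n\eta}\|_{\mathcal M}+\eta\|e_0\|_{\mathcal M}\big).\tag{7}$$

*More generally, if $b\ge1$, $\eta_{k+1}\ge b\eta_k$ for all $k$, and $t_j=\eta_0\sum_{k<j}b^k$, then*

$$\|e_n\|_{\mathcal M}\le\frac1{t_{n+1}}\sum_{j=0}^n(b\gamma)^{n-j}\big(b\|K_{t_j}\|_{\mathcal M}+\eta_0\|e_0\|_{\mathcal M}\big).\tag{8}$$

Neither coefficient of $\|K_{n\eta}\|_{\mathcal M}$ in (7) can be improved; see Remark B.1.

**Proof ideas.** At each state, FR-PPO is projected gradient descent on the losses $V^*-Q_{u_k}\ge\Delta$. The difficulty for a lower bound is that the projection forgets. An action with zero density does not accumulate its losses, and it can return as soon as its value improves. We show that the threshold in the actual projection is always at least the threshold of the minimizer defining $K$, restarted from the new iterate. The restarted functional therefore serves as a potential.

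The growth of $K_T$ is governed by the measure of near-optimal actions. For $\alpha\ge0$, put $\beta=1/(1+\alpha)$ and consider the condition

$$\text{there is }\kappa>0\text{ such that }F_s(t)\ge\kappa t^\alpha\text{ for all }s\in S,\ t\in(0,1].\tag{$M_\alpha$}$$

**Corollary 3.2 (Characterization of rates).** *Assume $\sup_s\|u_0(s)\|_2<\infty$.*

1. *Let $\alpha>0$ and $\eta_k=\eta_0b^k$, with $b\ge1$ and $\gamma b^\beta<1$. Then $\|e_n\|_\infty=O(T_n^{-\beta})$ if and only if $(M_\alpha)$ holds.*
2. *In that case, $e_n(s)=\Theta(T_n^{-\beta})$ at every state with $\sup_{t>0}F_s(t)/t^\alpha<\infty$.*
3. *Under $(M_\alpha)$, any steps with $\eta_{k+1}\ge\eta_k/\gamma$ give $\|e_n\|_\infty=O(\gamma^{\beta n})$ if $\alpha>0$, and $O(n\gamma^n)$ if $\alpha=0$.*

Part 1 includes $b=1$ and $b=1/\gamma$, the two regimes of [1]. Nothing is assumed about the transitions, which may be deterministic.

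### 3.2 Convergence of the policies

The next result concerns the case in which (4) does apply to an optimal policy. As noted for the limiting flow in [1, Remark E.4], the value estimate there does not give norm convergence of policies. Inequality (6) supplies the missing link for the iteration.

**Theorem 3.3 (Square-integrable optimal policies).** *Let the step be a constant $\eta$.*

1. *Suppose that $u^*$ is admissible, $V_{u^*}=V^*$ and $\int\|u^*-u_0\|_2^2\,\mathrm d d_\rho^{u^*}<\infty$. Then $\sum_ke_k(\rho)<\infty$ and $e_n(\rho)=o(1/n)$. Moreover, there is an admissible optimal policy $u_\infty$ such that $u_n(s)\to u_\infty(s)$ in $L^2(\lambda)$ for $\rho$-almost every $s$, and*
$$\int\|u_n-u_\infty\|_2^2\,d\rho\le2\eta\sum_{k\ge n}e_k(\rho).$$
2. *For every positive sequence $x_n\to0$, some one-state MDP satisfying these assumptions has $\limsup_n ne_n/x_n=\infty$.*
3. *In any MDP, if $F_s(0)=0$, then $\|u_n(s)\|_2\to\infty$.*

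The summability in part 1 is already implicit in the telescoping proofs of [1, 2].

### 3.3 Exact asymptotics for continuous actions

To identify the constant, we require that near-optimal actions have nearly the same transition law.

**Assumption 3.4.** Condition $(M_\alpha)$ holds with $\alpha>0$, and $\sup_s\|u_0(s)\|_2<\infty$. There are a Borel set $S_0\subset S$ and a Markov kernel $P_*$ on $S_0$ such that, for each $s\in S_0$, as $t\downarrow0$,

$$\frac{F_s(t)}{t^\alpha}\to\kappa_s<\infty,\qquad\operatorname*{ess\,sup}_{a:\,\Delta(s,a)\le t}\operatorname{TV}\big(P(\cdot|s,a),P_*(\cdot|s)\big)\to0.$$

These limits need not be uniform in $s$.

**Theorem 3.5 (Leading constant and limiting shape).** *Let Assumption 3.4 hold, and let $\eta_k=\eta_0b^k$ with $b\ge1$ and $\gamma b^\beta<1$. For every $s\in S_0$,*

$$\lim_{n\to\infty}T_n^\beta\,e_n(s)=\sum_{i\ge0}\gamma^iP_*^ic(s),\qquad c(s)=\frac{\alpha}{2+\alpha}\Big(\frac{1+\alpha}{\kappa_s}\Big)^\beta.$$

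*Furthermore, let $\delta_n$ be the number for which $\bar u_n=T_n(\delta_n-\Delta(s,\cdot))_+$ is a probability density. Then*

$$\delta_n\sim\Big(\frac{1+\alpha}{\kappa_sT_n}\Big)^\beta,\qquad\int|u_n(s)-\bar u_n|\,d\lambda\to0.$$

Thus the leading term is independent of the initial policy, and it depends on the steps only through their sum.

**Example 3.6 (Smooth control).** Let $A\subset\mathbb R^d$ be a convex body and $\lambda$ the uniform measure. Suppose that $\Delta(s,\cdot)$ is $C^2$ and vanishes only at an interior point $a_s$, where its Hessian $\Lambda_s$ is positive definite. Suppose also that $\Delta(s,a)\le L|a-a_s|^2$ for a fixed $L$, and that $P(\cdot|s,a)$ is continuous in $a$ in total variation. Then Assumption 3.4 holds with

$$\alpha=\frac d2,\qquad P_*(\cdot|s)=P(\cdot|s,a_s),\qquad\kappa_s=\frac{2^{d/2}\operatorname{vol}(B_d)}{\operatorname{vol}(A)\sqrt{\det\Lambda_s}},$$

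where $B_d$ is the unit ball. For a constant step, with the expectation taken along the optimal trajectory,

$$V^*(s)-V_{u_n}(s)\sim\frac d{d+4}\Big(\frac{d+2}{2\eta n}\Big)^{\frac2{d+2}}\,\mathbb E_s\sum_{i\ge0}\gamma^i\kappa_{s_i}^{-\frac2{d+2}}.$$

In particular, the rate $1/n$ fails on every such problem. For $\eta_k=\eta_0\gamma^{-k}$, the error is of exact order $\gamma^{2n/(d+2)}$.

### 3.4 Approximate advantages

Now replace $A_{u_k}$ in the statewise update (3) by a Borel map $\widehat A_k:S\to L^2(\lambda)$. The update ignores baselines, so the relevant error is

$$\varepsilon_k(s)=\min_{y\in\mathbb R}\|\widehat A_k(s)-A_{u_k}(s,\cdot)-y\|_2.$$

**Theorem 3.7 (Last iterate under mean-square errors).** *Let $\eta_k=\eta_0b^k$ with $1\le b<1/\gamma$. If $n\ge1$ and $\|\varepsilon_k^2\|_{\mathcal M}\le\varepsilon^2$ for $k<n$, then*

$$\|e_n\|_{\mathcal M}\le\frac1{1-b\gamma}\left[\frac{2\|K_{T_n/2}\|_{\mathcal M}+2\eta_0\|e_0\|_{\mathcal M}}{T_n}+\varepsilon^2\Big(T_n+\frac{H\eta_0}4\Big)\right].$$

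For example, suppose that $P(\cdot|s,a)\le M\rho$ for all $s,a$, and take $\mathcal M=\{\mu:\mu\le M\rho\}$. Let $L_k=\frac12\int\|\widehat A_k-A_{u_k}\|_2^2\,\mathrm d d_\rho^{u_k}$ be the regression loss used in [1]. Since $\rho\le Hd_\rho^{u_k}$, one may take $\varepsilon^2=2MH\max_kL_k$.

**Corollary 3.8 (Minimax accuracy).** *Suppose that $r\in[0,1]$, that $(M_\alpha)$ holds with constant $\kappa$, and that $\|\varepsilon_k^2\|_{\mathcal M}\le\varepsilon^2$ for all $k$, where $0<\varepsilon^2\le\kappa$. Put $\sigma=(\varepsilon^2/\kappa)^{1/(2+\alpha)}$. Choose $u_0=1$, $\eta_0=1-\gamma$ and $b=2/(1+\gamma)$, and stop at the first $n$ with $T_n\ge\sigma/\varepsilon^2$. Then*

$$\|e_n\|_{\mathcal M}\le15H\sigma,\qquad n\le1+2H\log(1+\varepsilon^{-2}).$$

*Conversely, let $\kappa\le1/2$. Any randomized method that accesses the reward only through such advantage estimates has expected error at least $H\sigma/3$ on some MDP in this class, whatever the number of queries.*

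## 4 Limitations and conclusion

The measure of near-optimal actions determines the convergence rate of FR-PPO, from above and from below. Some questions remain open. The exact constant in Theorem 3.5 does not cover general deterministic dynamics, or ties between optimal actions with different transition laws, although Corollary 3.2 still applies there. The stopping rule in Corollary 3.8 uses $\alpha$, $\kappa$ and $\varepsilon$, and the matching lower bound concerns estimates that are accurate only up to a baseline. All results are for the statewise update. We make no claim about projection onto a restricted policy class.

---

Appendix A contains the estimates at a single state. Appendix B proves the two-sided bound and its consequences. Appendix C derives the exact asymptotics, and Appendix D treats approximate advantages.

## A Auxiliary results

### A.1 Upper and lower bounds for a projected step

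For $f\in L^2(\lambda)$, we have $\operatorname{Proj}f=(f+y)_+$, where the constant $y$ makes the integral equal to one. Indeed, such a $y$ exists by continuity, and $u=(f+y)_+$ satisfies

$$\langle f-u,v-u\rangle=-\langle(f+y)_-,v\rangle\le0\qquad\text{for all }v\in C.$$

In particular, adding a constant to $f$ does not change its projection. For $u\in C$ and $T\ge0$, define

$$G_f(u,T)=\min_{v\in C}\Big\{T\langle f,v\rangle+\tfrac12\|v-u\|_2^2\Big\}.$$

The minimizer is $\operatorname{Proj}(u-Tf)$, and $G_f(u,0)=0$.

**Lemma A.1.** *Let $u\in C$, $\ell,f\in L^2(\lambda)$ and $\eta>0$. Put $u^+=\operatorname{Proj}(u-\eta\ell)$ and $p=\eta\langle\ell,u^+\rangle+\frac12\|u^+-u\|_2^2$.*

*(i) For all $v\in C$, $\ p\le\eta\langle\ell,v\rangle+\frac12\|v-u\|_2^2-\frac12\|v-u^+\|_2^2$.*

*(ii) If $\ell\ge f$, then $p\ge G_f(u,T+\eta)-G_f(u^+,T)$ for all $T\ge0$.*

*(iii) If $\ell\ge0$, then $p\ge\frac12\|v-u\|_2^2-\frac12\|v-u^+\|_2^2$ for all $v\in C$.*

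*Proof.* Part (i) is the standard three-point inequality. It holds because $u^+$ minimizes the $1$-strongly convex function $\eta\langle\ell,\cdot\rangle+\frac12\|\cdot-u\|_2^2$ over $C$.

Assume $\ell\ge f$. Write $u^+=(u+\eta(\nu-\ell))_+$ with $\nu\in\mathbb R$, and let $E=\{u^+>0\}$. Since $\int_Eu^+\,d\lambda=1\ge\int_Eu\,d\lambda$,

$$\nu\,\lambda(E)\ge\int_E\ell\,d\lambda\ge\int_Ef\,d\lambda.\tag{9}$$

Suppose that $v\in C$ satisfies

$$f\le\nu\quad\text{on }\{v>0\}\setminus E.\tag{10}$$

On $E$ we have $u^+-u+\eta f\le u^+-u+\eta\ell=\eta\nu$. On $\{v>0\}\setminus E$ we have $u^+-u\le0$, so again $u^+-u+\eta f\le\eta\nu$. Therefore

$$\langle u^+-u+\eta f,v\rangle\le\eta\nu=\langle u^+-u+\eta\ell,u^+\rangle.$$

Combine this with $\frac12\|v-u\|_2^2=\frac12\|v-u^+\|_2^2+\langle u^+-u,v-u^+\rangle+\frac12\|u^+-u\|_2^2$ to get

$$\eta\langle f,v\rangle+\tfrac12\|v-u\|_2^2\le\tfrac12\|v-u^+\|_2^2+p.\tag{11}$$

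For (iii), take $f=0$. Then $\nu\ge0$ by (9), so every $v\in C$ satisfies (10), and (11) is the claim.

For (ii), take $v=\operatorname{Proj}(u^+-Tf)$. If $T=0$, condition (10) is empty. Otherwise write $v=(u^++T(\nu'-f))_+$. Then

$$1\ge\int_Ev\,d\lambda\ge1+T\int_E(\nu'-f)\,d\lambda,$$

so $\nu'\le\nu$ by (9). On $\{v>0\}\setminus E$ we have $f<\nu'$, which proves (10). Add $T\langle f,v\rangle$ to both sides of (11). The left side is then at least $G_f(u,T+\eta)$, and the right side equals $G_f(u^+,T)+p$. ∎

### A.2 Near-optimal actions and the norm of a density

**Lemma A.2.** *Fix $s\in S$ and $t>0$.*

*(i) $K_T\le Tt+\frac1{2F_s(t)}+\frac12\|u_0\|_2^2$. The last term can be omitted if $u_0=1$.*

*(ii) If $v\in C$ and $2\langle\Delta,v\rangle\le t$, then $F_s(t)\|v\|_2^2\ge1/4$.*

*Proof.* For (i), test with $v^t$. We have $\|v^t\|_2^2=1/F_s(t)$ and $\langle v^t,u_0\rangle\ge0$, while $\|v^t-1\|_2^2=1/F_s(t)-1$. For (ii), Markov's inequality gives $\int_{\{\Delta\le t\}}v\,d\lambda\ge1/2$. Now apply Cauchy–Schwarz. ∎

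## B Exact updates: bounds, rates and policy convergence

### B.1 Two-sided bound: Theorem 3.1

Define

$$\ell_k=V^*-Q_{u_k}=\Delta+\gamma Pe_k=e_k-A_{u_k}.$$

Then $\ell_k\ge\Delta\ge0$, $\langle\ell_k,u_k\rangle=e_k$ and $u_{k+1}=\operatorname{Proj}(u_k-\eta_k\ell_k)$. Let $p_k$ be the quantity $p$ of Lemma A.1 for this step.

Part (i) of the lemma with $v=u_k$ gives $p_k\le\eta_ke_k$. Hence $\langle A_{u_k},u_{k+1}\rangle=e_k-\langle\ell_k,u_{k+1}\rangle\ge0$ at every state, and (1) gives $e_{k+1}\le e_k$. It follows that $\ell_{k+1}\le\ell_k$, and so $e_{k+1}\le\langle\ell_k,u_{k+1}\rangle$. Thus

$$\eta_ke_{k+1}\le p_k\le\eta_ke_k.\tag{12}$$

*Lower bounds.* Apply Lemma A.1(ii) with $f=\Delta$ and $T=T_n-T_{k+1}$, and sum over $k<n$. The sum telescopes, giving

$$R_n\ge\sum_{k<n}p_k\ge G_\Delta(u_0,T_n)=K_{T_n}.$$

This is (5). Summing Lemma A.1(iii) with $v=u_n$ over $m\le k<n$ gives (6).

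*Upper bounds.* Suppose $\eta_{k+1}\ge b\eta_k$. Put $w_k=\eta_0b^k$ and $X_n=\sum_{k<n}w_ke_k$. For an admissible $v$, let $D_k=\frac12\|v-u_k\|_2^2$. By (12) and Lemma A.1(i),

$$w_ke_{k+1}\le w_k\big(\langle\Delta,v\rangle+\gamma P_ve_k\big)+\frac{w_k}{\eta_k}(D_k-D_{k+1}).$$

The ratios $w_k/\eta_k$ start at one and are nonincreasing, so the last terms sum to at most $D_0$. Since $X_{n+1}=\eta_0e_0+b\sum_{k<n}w_ke_{k+1}$,

$$X_{n+1}\le\eta_0e_0+b\big(t_n\langle\Delta,v\rangle+D_0+\gamma P_vX_n\big).\tag{13}$$

Choose $v=\operatorname{Proj}(u_0-t_n\Delta)$ and take norms:

$$\|X_{n+1}\|_{\mathcal M}\le b\gamma\|X_n\|_{\mathcal M}+b\|K_{t_n}\|_{\mathcal M}+\eta_0\|e_0\|_{\mathcal M}.$$

Iterating from $X_0=0$ and using $X_{n+1}\ge t_{n+1}e_n$ proves (8). For a constant step, $X_n=R_n$, and the same recursion with $b=1$ gives the upper bound in (7). The lower bound follows from (5). ∎

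**Remark B.1.** In a one-state MDP, $\ell_k-\Delta$ is constant in $a$ and $e_k=H\langle\Delta,u_k\rangle$. Lemma A.1 with $\ell=f=\Delta$ then gives $R_n\ge HK_{T_n}$. If instead all actions lead to an absorbing state with zero reward, then $Pe_k=0$, and (13) gives $R_n\le K_{n\eta}+\eta e_0$ for a constant step. So both sides of (7) are attained up to additive constants.

### B.2 Characterization of rates: Corollary 3.2

Assume $(M_\alpha)$. Lemma A.2(i) with $t=(1+T)^{-\beta}$ gives $\|K_T\|_\infty=O((1+T)^{1-\beta})$, because $\alpha\beta=1-\beta$. Hence, for some $B$ and all $j\le n$,

$$b\|K_{t_j}\|_\infty+\eta_0\|e_0\|_\infty\le Bt_{j+1}^{1-\beta}\le Bb^{-(1-\beta)(n-j)}t_{n+1}^{1-\beta}.$$

Now (8) yields

$$\|e_n\|_\infty\le Bt_{n+1}^{-\beta}\sum_{i=0}^n(\gamma b^\beta)^i.$$

This proves sufficiency in part 1. With $b=1/\gamma$ and $t_{n+1}\ge\eta_0\gamma^{-n}$, it also proves part 3.

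Conversely, suppose $\|e_n\|_\infty=O(T_n^{-\beta})$. Since $T_{k+1}\le(1+b)T_k$ for $k\ge1$, there is $B_0$ such that

$$\|e_k\|_\infty\le B_0T_{k+1}^{-\beta}\quad(k\ge0),\qquad\sum_{k<n}\eta_k\|e_k\|_\infty\le\frac{B_0}{1-\beta}T_n^{1-\beta}.\tag{14}$$

The second bound follows from the first by comparison with an integral. By (5), monotonicity of $K_T$ and the bounded ratios $T_{k+1}/T_k$, there is $B_1\ge1$ with $\|K_T\|_\infty\le B_1T^{1-\beta}$ for all $T\ge1$.

Given $t\in(0,1]$, take $T=(2B_1/t)^{1/\beta}$, and let $v$ attain $K_T(s)$. Then

$$\langle\Delta,v\rangle\le t/2,\qquad\|v\|_2^2\le4K_T+2\|u_0\|_2^2\le B_2t^{-\alpha},$$

where $B_2$ is independent of $s$ and $t$. Lemma A.2(ii) gives $(M_\alpha)$.

For part 2, suppose $F_s(t)\le\kappa't^\alpha$ for all $t>0$. By (6) and (14), $\|u_n\|_2^2\le2\|u_0\|_2^2+4R_n\le B_3T_n^{1-\beta}$ for $n\ge1$. By (2) and Lemma A.2(ii),

$$\kappa't^\alpha B_3T_n^{1-\beta}\ge1/4\qquad\text{for every }t>2e_n(s).$$

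Hence $e_n(s)\ge\frac12(4\kappa'B_3)^{-1/\alpha}T_n^{-\beta}$. ∎

### B.3 Policy convergence: Theorem 3.3

*Part 1.* By (2), $\langle\Delta,u^*\rangle=0$. Inequality (13) with $b=1$ and $v=u^*$ gives $R_n\le R_{n+1}\le\eta e_0+D_0+\gamma P_{u^*}R_n$. Since $R_n$ is bounded, we may iterate this to obtain

$$R_n(\rho)\le H\int(\eta e_0+D_0)\,\mathrm d d_\rho^{u^*}<\infty,$$

uniformly in $n$. The sequence $e_n(\rho)$ is summable and nonincreasing, so it is $o(1/n)$.

The Borel set $\{s:\sum_ke_k(s)<\infty\}$ has full $\rho$-measure. On this set, (6) shows that $u_n(s)$ is Cauchy in $C$. Let $u_\infty(s)$ be its limit, and put $u_\infty=u^*$ elsewhere. Since $\langle\Delta,u_n\rangle\le e_n$, we have $\langle\Delta,u_\infty\rangle=0$ everywhere. Thus $u_\infty$ is optimal by (2). Passing to the limit in (6) and integrating gives the stated estimate.

*Part 2.* Take one state, $A=[0,1]$, Lebesgue measure and $u_0=1$. Partition $A$ into intervals $I_j$, $j\ge0$, of lengths $2^{-j-1}$. Choose $1\le n_1<n_2<\cdots$ with $x_{n_j}\le4^{-j}$. Let $r=0$ on $I_0$ and $r=-1/(2\eta n_j)$ on $I_j$ for $j\ge1$. Then $\Delta=-r$, and $2\cdot\mathbf 1_{I_0}$ is an optimal density.

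Sum parts (i) and (ii) of Lemma A.1 with $\ell=f=\Delta$ and $v=\operatorname{Proj}(1-n\eta\Delta)$. This gives $K_{n\eta}\le K_{n\eta}-\frac12\|v-u_n\|_2^2$, so $u_n=v$. Thus $u_n=(y-n\eta\Delta)_+$ for some $y\ge1$. In particular $u_{n_j}\ge1/2$ on $I_j$, and

$$\frac{n_je_{n_j}}{x_{n_j}}\ge4^jn_j\langle\Delta,u_{n_j}\rangle\ge\frac{2^{j-3}}\eta\to\infty.$$

*Part 3.* Let $e_\infty=\lim_ne_n$. Take $b=1$ and $v=v^t$ in (13), divide by $n\eta$, and let $n\to\infty$. Bounded convergence gives $e_\infty\le t+\gamma P_{v^t}e_\infty$, so $e_\infty\le Ht$ for every $t>0$. Thus $e_n\to0$ pointwise. Lemma A.2(ii) now gives $\liminf_n\|u_n(s)\|_2^2\ge1/(4F_s(t))$ for every $t>0$. Let $t\downarrow0$. ∎

## C Exact asymptotics: Theorem 3.5

By Corollary 3.2, the bounds (14) hold. Fix $s\in S_0$. All $o(\cdot)$ terms below may depend on $s$.

### C.1 The limiting profile

Let $J(T)=\min_{v\in C}\{T\langle\Delta,v\rangle+\frac12\|v\|_2^2\}$. Its minimizer is $\bar u=\operatorname{Proj}(-T\Delta)=T(\delta-\Delta)_+$, where

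$$T\int_0^\delta F_s(t)\,dt=1.$$

As $T\to\infty$, this forces $\delta\to0$, and then $\delta\sim((1+\alpha)/(\kappa_sT))^\beta$. Moreover,

$$\|\bar u\|_2^2=2T^2\int_0^\delta(\delta-t)F_s(t)\,dt\sim\frac{2T\delta}{2+\alpha},\qquad\langle\Delta,\bar u\rangle=\delta-\frac{\|\bar u\|_2^2}T\sim c(s)T^{-\beta}.\tag{15}$$

In particular, $J(T)/T^{1-\beta}$ has a finite limit. Taking $T=T_n$ gives the density $\bar u_n$ of the theorem.

### C.2 Reduction to one state

Fix $\theta\in(0,1)$. Choose $t_\theta>0$ such that the essential supremum in Assumption 3.4 is at most $\theta$ at $t=t_\theta$. Since $0\le e_k\le\|e_k\|_\infty$, the cases $\Delta\le t_\theta$ and $\Delta>t_\theta$ together give

$$|Pe_k(s,a)-P_*e_k(s)|\le\|e_k\|_\infty\big(\theta+\Delta(s,a)/t_\theta\big).\tag{16}$$

Choose $m$ with $\|e_m\|_\infty\le\theta t_\theta$, and define $\tilde\ell_k=\ell_k-\gamma P_*e_k(s)+\theta\|e_k\|_\infty$. This differs from $\ell_k$ by a constant, so it produces the same update at $s$. By (16),

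$$(1-\theta)\Delta\le\tilde\ell_k\le(1+\theta)\Delta+2\theta\|e_k\|_\infty\qquad(k\ge m).\tag{17}$$

Also, integrating (16) against $u_k$ and using $\langle\Delta,u_k\rangle\le e_k$ gives $|P_{u_k}e_k(s)-P_*e_k(s)|\le2\theta\|e_k\|_\infty$ for $k\ge m$. Since $\theta$ is arbitrary and $e_k=\langle\ell_k,u_k\rangle$,

$$e_k(s)=\langle\Delta,u_k\rangle+\gamma P_*e_k(s)+o(T_k^{-\beta}).\tag{18}$$

### C.3 Convergence to the profile

Let $\tilde p_k$ be the quantity $p$ of Lemma A.1 for the loss $\tilde\ell_k$. Use part (ii) with $f=(1-\theta)\Delta$, together with $\|v-u_m\|_2^2\ge(1-\theta)\|v\|_2^2-\|u_m\|_2^2/\theta$. This gives

$$\sum_{k=m}^{n-1}\tilde p_k\ge G_{(1-\theta)\Delta}(u_m,T_n-T_m)\ge(1-\theta)J(T_n-T_m)-\frac{\|u_m\|_2^2}{2\theta}.$$

Next use part (i) with $v=\bar u_n$, together with (17) and $\langle\bar u_n,u_m\rangle\ge0$:

$$\sum_{k=m}^{n-1}\tilde p_k+\tfrac12\|u_n-\bar u_n\|_2^2\le(1+\theta)J(T_n)+2\theta\sum_{k<n}\eta_k\|e_k\|_\infty+\tfrac12\|u_m\|_2^2.$$

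Subtract the first inequality from the second and divide by $T_n^{1-\beta}$. Let $n\to\infty$, using (14), and then let $\theta\downarrow0$. We obtain

$$\|u_n-\bar u_n\|_2^2=o(T_n^{1-\beta}).\tag{19}$$

The set $\{\bar u_n>0\}$ has measure at most $F_s(\delta_n)=O(T_n^{-(1-\beta)})$. Hence

$$\int|u_n-\bar u_n|\,d\lambda=2\int(\bar u_n-u_n)_+\,d\lambda\le2F_s(\delta_n)^{1/2}\|u_n-\bar u_n\|_2\to0.\tag{20}$$

This proves the statement about the shape of the policy.

### C.4 The leading constant

Define $E_-=\liminf_nT_n^\beta e_n$ and $E_+=\limsup_nT_n^\beta e_n$. These are bounded Borel functions by (14). The function $c$ is bounded on $S_0$, because $\kappa_s\ge\kappa$.

*Lower limit.* By (15) and (20),

$$\langle\Delta,u_n\rangle\ge\langle\min(\Delta,\delta_n),u_n\rangle=\langle\Delta,\bar u_n\rangle+o(\delta_n)=(c(s)+o(1))T_n^{-\beta}.$$

Equation (18) and Fatou's lemma give $E_-(s)\ge c(s)+\gamma P_*E_-(s)$.

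*Upper limit.* Estimate (20) does not exclude a small mass on poor actions, so we first locate a good recent iterate. Fix $q\in(0,1)$, and let $j=j(n)$ be the least index with $T_j\ge qT_n$. Then $1\le j\le n$, $j\to\infty$ and $T_n-T_{j-1}>(1-q)T_n$.

Sum Lemma A.1(i) with $v=\bar u_j$ over $j-1\le k<n$, keeping the quadratic part of $p_{j-1}$:

$$\begin{aligned}\sum_{k=j-1}^{n-1}\eta_k\langle\ell_k,u_{k+1}-\bar u_j\rangle&\le\tfrac12\|\bar u_j-u_{j-1}\|_2^2-\tfrac12\|u_j-u_{j-1}\|_2^2\\&\le\tfrac12\|\bar u_j-u_j\|_2\big(\|\bar u_j\|_2+\|u_j\|_2+2\|u_{j-1}\|_2\big).\end{aligned}$$

The right side is $o(T_n^{1-\beta})$ by (15) and (19). Hence there is an index $i=i(n)\in[j,n]$ with

$$\langle\ell_{i-1},u_i-\bar u_j\rangle\le o(T_n^{-\beta}).$$

For any $\theta$, this pairing is unchanged if $\ell_{i-1}$ is replaced by $\tilde\ell_{i-1}$. For large $n$, (17) and (14) therefore give

$$(1-\theta)\langle\Delta,u_i\rangle\le(1+\theta)\langle\Delta,\bar u_j\rangle+2\theta B_0T_j^{-\beta}+o(T_n^{-\beta}).$$

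Since $\theta$ is arbitrary, $\limsup_nT_j^\beta\langle\Delta,u_i\rangle\le c(s)$. Monotonicity and (18) give

$$e_n(s)\le e_i(s)\le\langle\Delta,u_i\rangle+\gamma P_*e_j(s)+o(T_j^{-\beta}).$$

Multiply by $T_j^\beta\ge q^\beta T_n^\beta$ and apply the reverse Fatou lemma. This yields $q^\beta E_+(s)\le c(s)+\gamma P_*E_+(s)$. Now let $q\uparrow1$.

We have shown that $E_-\ge c+\gamma P_*E_-$ and $E_+\le c+\gamma P_*E_+$ throughout $S_0$. Iterating both inequalities gives $E_+\le\sum_{i\ge0}\gamma^iP_*^ic\le E_-$. ∎

## D Approximate advantages

### D.1 Last-iterate bound: Theorem 3.7

After removing a baseline, the update is $u_{k+1}=\operatorname{Proj}(u_k+\eta_k(A_{u_k}+\zeta_k))$ with $\|\zeta_k\|_2=\varepsilon_k$. Write $g_k=\langle A_{u_k},u_{k+1}\rangle$ and $z_k=\|u_{k+1}-u_k\|_2$.

*Approximate improvement.* Lemma A.1(i) with $v=u_k$ gives

$$g_k\ge z_k^2/\eta_k-\varepsilon_kz_k\ge-\eta_k\varepsilon_k^2/4.$$

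Put $h_k=(I-\gamma P_{u_{k+1}})^{-1}(g_k)_-$. Then $h_k\ge0$ and $\|h_k\|_{\mathcal M}\le H\eta_k\varepsilon^2/4$. By (1), $g_k=(I-\gamma P_{u_{k+1}})(e_k-e_{k+1})$, and hence

$$e_{k+1}\le e_k+h_k,\qquad g_k\le e_k-e_{k+1}+\gamma P_{u_{k+1}}h_k.\tag{21}$$

*Comparison.* Let $T=T_n$, $v=\operatorname{Proj}(u_0-\frac T2\Delta)$ and $D_k=\frac12\|v-u_k\|_2^2$. We have $\langle A_{u_k},v\rangle=e_k-\langle\Delta,v\rangle-\gamma P_ve_k$. Lemma A.1(i), Cauchy–Schwarz and (21) therefore give

$$\eta_k\big(e_{k+1}-\gamma P_ve_k-\langle\Delta,v\rangle-\gamma P_{u_{k+1}}h_k\big)\le D_k-D_{k+1}+\eta_k\varepsilon_k\sqrt{2D_{k+1}}.$$

Multiply by $\omega_k=T-T_k$, and put $w_k=\omega_k\eta_k$. Note that $\omega_k\varepsilon_k\sqrt{2D_{k+1}}\le D_{k+1}+\omega_k^2\varepsilon_k^2/2$ and $\omega_k-\eta_k=\omega_{k+1}$. The right side is then at most

$$\omega_kD_k-\omega_{k+1}D_{k+1}+w_kT\varepsilon_k^2/2.$$

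Let $Y=\sum_{k<n}w_ke_{k+1}$ and $W=\sum_{k<n}w_k\ge T^2/2$. Since $w_{k+1}\le bw_k$ and $e_k\ge0$, we have $\sum_{k<n}w_ke_k\le T\eta_0e_0+bY$. Summing over $k<n$ yields

$$Y\le\gamma P_v(T\eta_0e_0+bY)+W\langle\Delta,v\rangle+TD_0+\sum_{k<n}w_k\Big(\frac{T\varepsilon_k^2}2+\gamma P_{u_{k+1}}h_k\Big).$$

Because $T\le2W/T$, we have $W\langle\Delta,v\rangle+TD_0\le(2W/T)K_{T/2}$. Also, $\eta_k=\eta_0+(b-1)T_k$ and $\gamma H(b-1)<1$, so $\gamma H\eta_k\le H\eta_0+T$. Taking norms,

$$(1-b\gamma)\frac{\|Y\|_{\mathcal M}}W\le\frac{2\|K_{T/2}\|_{\mathcal M}+2\eta_0\|e_0\|_{\mathcal M}}T+\varepsilon^2\Big(\frac{3T}4+\frac{H\eta_0}4\Big).$$

Finally, (21) gives $e_n\le Y/W+\sum_{k<n}h_k$. The last sum has norm at most $HT\varepsilon^2/4$, and $H\le(1-b\gamma)^{-1}$. ∎

### D.2 Minimax accuracy: Corollary 3.8

*Upper bound.* Condition $(M_\alpha)$ forces $\kappa\le1$, and $\sigma\le1$ by assumption. Put $T_*=\sigma/\varepsilon^2=1/(\kappa\sigma^{1+\alpha})$, so that $T_*\ge1/\sigma\ge1$. At the stopping time,

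$$T_*\le T_n=\eta_0+bT_{n-1}\le3T_*.$$

Lemma A.2(i) with $t=\sigma$ gives $2K_{T_n/2}/T_n\le2\sigma$. Since $e_0\le H$ and $H\eta_0=1$, the other three terms in the bracket of Theorem 3.7 are at most $2\sigma$, $3\sigma$ and $\sigma/4$. As $(1-b\gamma)^{-1}=(1+\gamma)H\le2H$, the error is at most $15H\sigma$.

For the iteration count, use $b^{n-1}-1\le T_{n-1}<\varepsilon^{-2}$ and $\log b\ge(1-\gamma)/2$.

*Lower bound.* Take one state, $A=[0,1]$ and Lebesgue measure. Put

$$h=\big(\varepsilon^2/(2\kappa)\big)^{1/(2+\alpha)}\le1,\qquad N=\lfloor1/(\kappa h^\alpha)\rfloor\ge2.$$

Then $\kappa h^\alpha\le1/N\le2\kappa h^\alpha$. Split $A$ into $N$ equal intervals $I_1,\dots,I_N$, and consider the rewards $r_i=h\mathbf 1_{I_i}$. Each satisfies $(M_\alpha)$, because $F(t)=1/N$ for $t<h$ and $F(t)=1$ for $t\ge h$.

Under reward $r_i$, every advantage function equals $r_i$ minus a constant. Since $\|r_i\|_2^2=h^2/N\le\varepsilon^2$, the estimate $\widehat A=0$ is a valid answer to every query, for every $i$. The law of the output policy $\pi$ then does not depend on $i$, so $\mathbb E\,\pi(I_i)\le1/N$ for some $i$. For that reward, the expected error is at least

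$$Hh(1-1/N)\ge\frac{Hh}2\ge\frac{H\sigma}{2\sqrt2}\ge\frac{H\sigma}3.\qquad∎$$
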